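# Bounds on the Width of Double-Sided Myopic Algorithms for Unconstrained Non-monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized double greedy algorithm achieves the optimal ratio of $\frac12$ for unconstrained submodular maximization. Huang and Borodin showed that deterministic *double-sided myopic* algorithms, which keep a single partial solution, cannot match it. Buchbinder and Feldman later matched it deterministically by keeping $O(n)$ partial solutions. We show that polynomially many are necessary.

No deterministic online or fixed priority algorithm that keeps $k$ partial solutions achieves a ratio of $\frac12-k^{-C}$, for an absolute constant $C$. This holds with unlimited computation and exponentially many myopic queries. If solutions may also be discarded, as in beam search, the bound becomes $\frac12-k^{-O(\log k)}$. Together with an algorithm of ratio $\frac12-O(\log k/k)$, this shows that the width needed for ratio $\frac12-\epsilon$ is $(1/\epsilon)^{\Theta(1)}$ and that the width needed for ratio $\frac12$ is $n^{\Theta(1)}$. Ratio $\frac12+\epsilon$ needs exponential width, even with randomization. For Max-Di-Cut, in contrast, width $O(\log(1/\epsilon))$ suffices for ratio $\frac12-\epsilon$.

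## 1 Introduction

Maximizing a non-negative submodular function without constraints generalizes Max-Cut, Max-Di-Cut and several facility location problems. In the value oracle model, a ratio of $\frac12+\epsilon$ requires exponentially many queries [8]. The double greedy algorithm of Buchbinder *et al.* [6] attains $\frac12$ in one pass over the ground set, making a random irrevocable decision about each item. Its deterministic version attains only $\frac13$.

Huang and Borodin [10] asked whether the randomness can be removed without giving up the greedy structure. They defined double-sided myopic algorithms and proved that deterministic ones fall short of $\frac12$. Buchbinder and Feldman [5] then de-randomized double greedy with a small change to the model. Their algorithm still makes one pass and asks only myopic queries, but it lets partial solutions split, and it ends with $O(n)$ of them. We call the number of partial solutions the *width*.

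These results leave the cost of de-randomization open. Width 1 fails and linear width succeeds, but neither result excludes a ratio of exactly $\frac12$ at width 2. We determine the required width up to a polynomial.

### 1.1 Related Work

The myopic model adapts the priority framework of Borodin, Nielsen and Rackoff [4]. The bounds of [10], all for width 1, are $\frac{2}{3\sqrt3}$ for online algorithms, $0.450$ for fixed priority algorithms with the strongest queries, and $0.432$ for adaptive priority algorithms with weaker queries. The first comes from the work of Bar-Noy and Lampis [3] on Max-Di-Cut. The others come from linear programs on eight items. Huang and Borodin also ask whether $\frac12$ is a barrier for randomized myopic algorithms when no complexity restriction is imposed.

Width was studied by Alekhnovich *et al.* [2] through priority branching trees. We use the online versions of Pena and Borodin [12], called width-$k$ and width-cut-$k$ in their paper. For Max-Sat, they obtain ratio $\frac34$ with width $2n$, prove that exponential width is needed to exceed $\frac34$, and propose a width 2 algorithm as a candidate for reaching it. Lalani [11] proves that randomized online algorithms for Max-Sat cannot beat $\frac34$ even when they see whole clauses. These lower bounds concern *exceeding* the ratio of the randomized algorithm. Our main lower bound concerns *reaching* it. Chekuri, Ueltzen and Vondrák [7] study the different setting in which all candidate solutions are fixed before any query is made.

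Buchbinder and Feldman [5] ask whether their number of queries can be reduced, and suggest limiting the splitting of low-probability solutions. Later work also attributes to them a $(\frac12-\epsilon)$-approximation with nearly linearly many queries. We therefore claim no novelty for the query count of Theorem 1.4. Its purpose is a self-contained upper bound on the width that is independent of $n$.

### 1.2 Basic Definitions

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ with $|\mathcal N|=n$, and let $OPT=\max_S f(S)$. Following [10], write $\bar f(S)=f(\mathcal N\setminus S)$ and
$$\rho(u|S)=f(S\cup\{u\})-f(S),\qquad \bar\rho(u|S)=\bar f(S\cup\{u\})-\bar f(S).$$
The function $f$ is *submodular* if $\rho(u|S)$ is non-increasing in $S\subseteq\mathcal N\setminus\{u\}$ for every $u$. Given an order of the items, $S_{<u}$ denotes the items of $S$ that precede $u$.

We use von Neumann's minimax theorem and two other standard facts.

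- **Sampling** [9]. Given a list of numbers in $[-1,1]$, the mean of a uniformly random sublist of size $N$ differs from the overall mean by more than $\delta$ with probability at most $2e^{-\delta^2N/2}$.
- **Vertex rounding.** If $p$ linear equations have a solution in $[-1,1]^N$, then they have one in which all but $p$ coordinates are $\pm1$. Any vertex of the solution set will do.

### 1.3 Our Contribution

The models are defined in Section 2. Our lower bounds allow the strongest queries of [10], called Q-Type 3. Our algorithms use the weakest, Q-Type 1.

**Theorem 1.1.** *There is a constant $C$ such that for all $k\ge2$ and $n\ge k^C$, no deterministic online or fixed priority Q-Type 3 algorithm of width $k$ achieves a ratio of $\frac12-k^{-C}$ on instances with $n$ items.*

**Theorem 1.2.** *Theorem 1.1 holds for algorithms with pruning if $C$ is replaced by $C\log k$ in both places.*

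**Theorem 1.3.** *For every $\epsilon>0$ there is $c>0$ such that for all large $n$, no randomized online or fixed priority Q-Type 3 algorithm of width at most $2^{cn}$, even with pruning, achieves an expected ratio of $\frac12+\epsilon$.*

**Theorem 1.4.** *For every $k\ge2$ there is a deterministic polynomial time online Q-Type 1 algorithm of width $k$ with ratio $\frac12-O(\log k/k)$. The average of its $k$ solutions already achieves this ratio.*

**Theorem 1.5.** *For every $m\ge1$ there is a deterministic online Q-Type 1 algorithm of width $16m$ with ratio $\frac12-2^{-m-3}$ for Max-Di-Cut.*

Combined with [5], the theorems give the following widths for deterministic online algorithms, under any of the query types.

| Ratio | Without pruning | With pruning (lower bound) |
|---|---|---|
| $\frac12-\epsilon$ | $(1/\epsilon)^{\Theta(1)}$ | $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ |
| $\frac12$ | $n^{\Theta(1)}$ | $2^{\Omega(\sqrt{\log n})}$ |
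| $\frac12+\epsilon$, fixed $\epsilon$ | $2^{\Theta(n)}$ | $2^{\Omega(n)}$ |

In particular, the polynomial width of the Buchbinder–Feldman algorithm cannot be avoided. Theorem 1.3, already at width 1, answers the question of [10] on randomized decisions for online and fixed priority algorithms. Theorem 1.5 shows that Theorem 1.1 cannot be proved with cut functions.

The results also measure how much randomness double greedy needs. An online algorithm that uses $j$ random bits or advice bits can be simulated with width $2^j$. Conversely, a Q-Type 3 algorithm of width 1 can simulate the algorithm of Theorem 1.4 and follow one of its $k$ solutions. Hence, for online Q-Type 3 algorithms of width 1, **$\Theta(\log(1/\epsilon))$ random or advice bits are necessary and sufficient for ratio $\frac12-\epsilon$, and $\Omega(\log n)$ bits are necessary for ratio $\frac12$.**

## 2 The Double-Sided Myopic Framework with Width

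### 2.1 Live Solutions and Relevant Queries

The algorithm knows $n$ and receives the items one at a time. It maintains a list of *live* partial solutions, initially just $\emptyset$. When $u$ arrives, it makes its queries and replaces each live $X$ by $X$, by $X\cup\{u\}$, or by both. An algorithm *with pruning* may also discard live solutions. The *width* is the maximum length of the list after any step. The output is the best solution on the final list. All live solutions share one memory, and computation is unrestricted.

- **Q-Type 1.** For each live $X$, the algorithm learns $\rho(u|X)$ and $\bar\rho(u|\mathcal N_{<u}\setminus X)$.
- **Q-Type 3.** The algorithm learns $\rho(u|S)$ and $\bar\rho(u|S)$ for every $S\subseteq\mathcal N_{<u}$.

In the *online* model the adversary chooses the order. In the *fixed priority* model the items are sorted by a function of $(\rho(u|\emptyset),\bar\rho(u|\emptyset))$ that the algorithm specifies in advance, and the adversary breaks ties. At width 1 these are the definitions of [10].

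### 2.2 Reservoir Functions

As in [8], our hard functions have a planted solution worth about twice as much as a typical set. The hiding argument of [8] does not survive exponentially many queries. We instead build the function during the game, so that an item's membership in the planted solution can be chosen *after* the algorithm has decided on it.

Every item $u$ other than a special last item $z$ has a *weight* $d_u>0$ and a *label* $o_u\in\{+1,-1\}$. For a set $S$, let $x_u\in\{0,1\}$ indicate whether $u\in S$, and let $s_u=2x_u-1$. We usually omit the argument $S$.

A *reservoir* consists of a mass and two real functions $\alpha,\beta$ of $S$. Its *stake* is $t=\alpha+\beta$ and its *tilt* is $r=\beta-\alpha$. The adversary has four operations.

1. **Create** a *fresh* reservoir, of any mass, with $\alpha=\beta=1$.
2. **Split or merge** reservoirs. Splitting keeps the functions. Merging averages them in proportion to mass.
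3. **Present** an item $u$, using up mass $d_u$ of a reservoir whose stake is non-negative for all $S$. The item inherits the functions $\alpha_u,\beta_u,t_u,r_u$ of this reservoir. It produces an *output* of mass $d_u$ and value
$$e_u=\tfrac12(s_ut_u+r_u)=\begin{cases}\beta_u&u\in S,\\-\alpha_u&u\notin S.\end{cases}$$
4. **Collect** masses $m_v\ge0$ of output not collected before, where $\sum_v m_vo_v=0$. This gives a reservoir of mass $M=\frac12\sum_v m_v$ with
$$\alpha=-\frac1M\sum_{o_v=-1}m_ve_v,\qquad \beta=\frac1M\sum_{o_v=+1}m_ve_v.$$
Its stake is thus the $m$-weighted average of $2oe$, and its tilt is the $m$-weighted average of $2e$.

The label of an item need not be chosen until some of its output is collected.

By induction on the operations, every item satisfies
$$\alpha_u=\lambda_u-\sum_{o_v=-1}p_{uv}e_v,\qquad \beta_u=\lambda_u+\sum_{o_v=+1}p_{uv}e_v. \tag{1}$$
Here $v$ ranges over earlier items, the constants $\lambda_u,p_{uv}$ are non-negative, and the $p_{uv}$ in each of the two sums add up to $1-\lambda_u$.

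The *leftover* of $v$ is $\ell_v=d_v-\sum_ud_up_{uv}\ge0$. The total leftover $\ell=\sum_v\ell_v$ is at most the uncollected output mass plus twice the mass remaining in reservoirs. Let $D=\sum_u d_u$. Finally the adversary presents $z$ and defines
$$f(S)=\sum_{u\ne z}d_ux_u\alpha_u-x_z\sum_v\ell_ve_v. \tag{2}$$

**Lemma 2.1.** *All of $\alpha_u,\beta_u,e_u$ take values in $[-1,1]$, and the following hold.*

(a) *$f$ is non-negative and submodular, and $f(\emptyset)=f(\mathcal N)=0$.*

(b) *For $u\ne z$ and $S\subseteq\mathcal N_{<u}$, we have $\rho(u|S)=d_u\alpha_u(S)$ and $\bar\rho(u|S)=d_u\beta_u(\mathcal N_{<u}\setminus S)$.*

(c) *The set $O=\{u:o_u=+1\}$ has $f(O)=\sum_{u\in O}d_u$.*

(d) *For every $S$, $\ 4f(S)\le D+\sum_{u\neq z}d_u(o_ue_u-s_ur_u)+4\ell$.*

By (b), all Q-Type 3 queries on $u$ can be answered at the moment $u$ is presented, whatever the adversary does later.

*Proof.* We first show by induction that $\alpha_u$, $-\beta_u$ and $-e_u$ are non-increasing in $S$, with values in $[-1,1]$. By (1), the first two are convex combinations of a constant $\pm1$ and earlier functions $-e_v$. The third equals $\alpha_u$ when $u\notin S$ and $-\beta_u\le\alpha_u$ when $u\in S$.

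Next define functions $y_v$, from the last item to the first, by
$$d_vy_v=\ell_vx_z+\sum_ud_up_{uv}\cdot\begin{cases}x_u+(1-x_u)y_u&\text{if }o_v=-1,\\x_uy_u&\text{if }o_v=+1.\end{cases}$$
Then $y_v\in[0,1]$ is non-decreasing in $S$ and depends only on items after $v$. It is $0$ if $S$ contains none of those items and $1$ if $S$ contains all of them.

Suppose we add $\Delta$ to $-e_v$ and recompute all later quantities. We claim that $f$ changes by $d_vy_v\Delta$. This follows by backward induction. A unit increase in $\alpha_u$ adds $d_ux_u$ directly to (2) and adds $1-x_u$ to $-e_u$. A unit increase in $-\beta_u$ adds $x_u$ to $-e_u$.

Inserting $u$ into $S$ adds the term $d_u\alpha_u$ and lowers $-e_u$ by $\alpha_u+\beta_u$. Therefore
$$\rho(u|S)=d_u\big[(1-y_u)\alpha_u+y_u(-\beta_u)\big].$$
This is non-increasing in $S$, because $\alpha_u\ge-\beta_u$, both of these are non-increasing, and $y_u$ is non-decreasing. The marginal $-\sum_v\ell_ve_v$ of $z$ is also non-increasing. So $f$ is submodular. Taking $y_u=0$ and $y_u=1$ gives (b).

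By (1), $\sum_ud_ur_u=\sum_v(d_v-\ell_v)e_v$. Since $x_u\alpha_u-(1-x_u)\beta_u=e_u-r_u$, we can rewrite (2) as
$$f(S)=\sum_{u\ne z}d_u(1-x_u)\beta_u+(1-x_z)\sum_v\ell_ve_v. \tag{3}$$
Thus $f(\emptyset)=0$ by (2) and $f(\mathcal N)=0$ by (3).

At $S=\mathcal N$, induction gives $\beta_u=e_u=1$ and $\alpha_u=2\lambda_u-1$. At $S=\emptyset$, it gives $\alpha_u=-e_u=1$ and $\beta_u=2\lambda_u-1$. By monotonicity, $\alpha_u,\beta_u\ge2\lambda_u-1$ everywhere. Counting mass gives $D-\ell=2\sum_ud_u(1-\lambda_u)$, that is, $2\sum_ud_u\lambda_u=D+\ell$. Adding (2) and (3) now yields
$$2f(S)\ge\sum_ud_u(2\lambda_u-1)-\ell=0,$$
which completes (a).

At $S=O$, induction gives $\alpha_u=\beta_u=1$ and $e_u=o_u$, so (c) follows from (2). Finally, adding (2) and (3) gives $4f\le\sum_ud_u(t_u-s_ur_u)+2\ell$, while (1) gives
$$\sum_ud_ut_u=D+\ell+\sum_v(d_v-\ell_v)o_ve_v .$$
Together these prove (d). ∎

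### 2.3 From Online to Fixed Priority

As in [10], we neutralize the priority function by making all singleton marginals equal.

**Lemma 2.2.** *Suppose a number $\Lambda$, fixed in advance, bounds $\ell$ and all the weights. Then the adversary can play the same strategy against a fixed priority algorithm, using two extra items and increasing every value of $f$ by at most $2\Lambda$.*

*Proof.* Append two *null* items, on which $f$ does not depend. Give them weight $0$ and put $d_z=\ell$. By (2) and (3), $f(\{u\})=\bar f(\{u\})=d_u$ for every item $u$. Let $\mu(S)=\max_{u\in S}(\Lambda-d_u)$, with $\mu(\emptyset)=0$. This function is submodular, and hence so is
$$f'(S)=f(S)+\mu(S)+\mu(\mathcal N\setminus S).$$
Under $f'$ every item has $\rho(u|\emptyset)=\bar\rho(u|\emptyset)=\Lambda$, so the adversary chooses the order. If $S$ contains no null item, then $\mu(\mathcal N\setminus S)=\Lambda$. The queries can therefore still be answered from the items presented so far. ∎

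Further null items can be appended to reach any larger value of $n$.

## 3 A $\frac12$ Inapproximation for Subexponential Width

We now describe a *stage*, a strategy that holds every live solution to about half of the planted value. One stage proves Theorem 1.3. Section 4 uses many.

### 3.1 Adversarial Strategy for One Stage

Fix $\eta=2^{-10}$. The parameters are a small $\delta>0$ with $1/\delta$ an integer, a number $\sigma\in[0,\eta]$, an integer $H\ge1$, and an even integer $B$ with $\sigma B$ an integer.

A stage $\nu$ starts from a *source* reservoir with mass $M$, stake $T$ and tilt $R$. We assume that $T\ge\tau$ for all $S$, where $0<\tau\le 1$ and $\delta/\tau$ is below a small absolute constant. All constants hidden by $O(\cdot)$ in Sections 3 and 4 are absolute.

A stage is either a *leaf*, with $\kappa=\frac12$, or *inner*, with $\kappa=\frac12-\eta$. Put $A=1+\sigma-\kappa$ and define the *size* $D_\nu$ by
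$$M=\big(\delta+A+7(\tfrac12-\kappa)\big)D_\nu .$$
Then $M\le D_\nu\le2M$. Every item of the stage has weight $\delta^2D_\nu/B$.

The adversary moves mass $\delta D_\nu$ from the source into a *pool*. It then repeats the following steps $\delta^{-2}$ times.

1. Present a *block* of $(1+\sigma)B$ items from the pool.
2. After the algorithm has decided on the whole block, divide it into three classes. Two classes of size $B/2$ receive the labels $+1$ and $-1$, and their items are called *regular*. The remaining $\sigma B$ items are *spare* and stay unlabeled.
3. Collect a $2\kappa$ fraction of the output of each regular item in the block. Merge it into the pool, together with mass $A\delta^2D_\nu$ from the source. This restores the mass of the pool.

The regular items have total weight $D_\nu$. We write $\langle\cdot\rangle$ for the average over them, and $\langle\cdot\rangle_i$ for the average over the regular items of block $i$.

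At the end of an inner stage the adversary picks $H$ live solutions as *guides*, with repetitions allowed. A guide with signs $s'$ defines two *patterns* $\varphi=\pm\frac12(s'-\langle s'\rangle)$ on the regular items. The one with the plus sign is the guide's *own* pattern. Note that $|\varphi|\le1$ and $\langle\varphi\rangle=0$.

For each of the $2H$ patterns, the adversary collects an $\eta(1+o_v\varphi_v)/H$ fraction of the output of each regular item $v$. This is allowed because $\langle o(1+o\varphi)\rangle=0$. It merges the resulting reservoir with seven times as much mass from the source. The result is the source of a *child* stage, and has mass
$$4\eta D_\nu(1+\langle o\varphi\rangle)/H. \tag{4}$$

In both kinds of stage, these steps exactly use up the source and the regular outputs. Only the pool, of mass $\delta D_\nu$, and the spare outputs remain.

Call the division in step 2 *fair* if the following holds for every two solutions live at that time, with signs $s$ and $s'$: the averages of $s$ and of $ss'$ over each nonempty class are within $\delta$ of their averages over the block. By the sampling bound, at width $k$ a uniformly random division is unfair with probability at most
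$$12k^2e^{-\delta^2B'/2}, \tag{5}$$
where $B'$ is the size of the smallest nonempty class.

A solution that is live later extends one that was live at the end of the block. So if the divisions are fair, any two solutions that are live at the end of the stage or later satisfy
$$|\langle os\rangle_i|\le\delta,\qquad|\langle oss'\rangle_i|\le\delta\qquad\text{for all }i. \tag{6}$$
In particular $\langle o\varphi\rangle=O(\delta)$ in (4).

### 3.2 Analysis of a Stage

Let $t_i$ and $r_i=R+q_i$ be the stake and tilt of the pool during block $i$. Then $t_1=T$, $q_1=0$, and step 3 gives
$$t_{i+1}=(1-(1+\sigma)\delta)\,t_i+\delta\kappa\, t_i\langle os\rangle_i+\delta AT, \tag{7}$$
$$q_{i+1}=(1-\delta A)\,q_i+\delta\kappa\, t_i\langle s\rangle_i. \tag{8}$$
Inside $\langle\cdot\rangle$, the symbols $t$, $r$ and $q$ refer to the block of the item. The source of the child with pattern $\varphi$ has stake and tilt
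$$T'=\frac78T+\frac{\langle(o+\varphi)(st+q)\rangle}{8(1+\langle o\varphi\rangle)},\qquad R'=R+\frac{\langle(1+o\varphi)(st+q)\rangle}{8(1+\langle o\varphi\rangle)}. \tag{9}$$
The first formula uses $\langle o+\varphi\rangle=0$ to cancel $R$.

**Lemma 3.1.** *For every $S$ we have $0\le t_i\le T$, $|q_i|\le T$ and $T'\ge T/2$. In particular, all items of the stage may legally be presented.*

*Proof.* The first bound follows from (7) by induction, since $\kappa+A=1+\sigma$ and $1-(1+\sigma)\delta\ge\delta\kappa$. The second follows from (8), since $\kappa\le A$. Hence $|st+q|\le2T$. As $|o+\varphi|=1+o\varphi$, formula (9) gives $T'\ge\frac78T-\frac14T$. ∎

Define the *penalty* of a set in the stage as $\Pi=\langle q^2\rangle/T$. For a pattern $\varphi$, let $G=2\langle\varphi e\rangle$.

**Lemma 3.2.** *Suppose all divisions are fair. Evaluate every function at a solution $X$ that is live at the end of the stage or later.*

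(a) *$\langle oe\rangle=O(\delta)$ and $-\langle sr\rangle\le4R^2/T-\Pi+O(\delta/\tau)$.*

(b) *For every child, $R'^2/T'\le4(R^2/T+\Pi)+O(\delta/\tau)$ and $T'=(7T+G)/8+O(\delta)$.*

(c) *If $X$ extends a guide whose own pattern is $\varphi$, and $\Pi\le T/400$, then $G\ge T/6$.*

*Proof.* All stakes and tilts are at most $2$ in absolute value. Since $t$ and $r$ are constant on each block, (6) gives $\langle oe\rangle=O(\delta)$.

Let $t^*=AT/(1+\sigma)$, which lies in $[T/2,T]$. By (6) and (7),
$$t_{i+1}-t^*=(1-(1+\sigma)\delta)(t_i-t^*)+O(\delta^2).$$
Averaging the solution of this recurrence over the $\delta^{-2}$ blocks gives $\langle|t-t^*|\rangle=O(\delta)$.

Write (8) as $(q_{i+1}-q_i)/\delta=-Aq_i+\kappa t_i\langle s\rangle_i$. The left side telescopes, so its average over $i$ is $O(\delta)$. The same is true after multiplying by $q_i$, because $2q_i(q_{i+1}-q_i)=q_{i+1}^2-q_i^2+O(\delta^2)$. With $\kappa'=\kappa/(1+\sigma)\in[\frac14,\frac12]$, we obtain
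$$\kappa'T\langle s\rangle=\langle q\rangle+O(\delta),\qquad\kappa'T\langle sq\rangle=\langle q^2\rangle+O(\delta).$$
Since $\langle|q|\rangle\le\sqrt{\Pi T}$, it follows that
$$|\langle s\rangle|\le4\sqrt{\Pi/T}+O(\delta/T),\qquad\langle sq\rangle\ge2\Pi-O(\delta/T). \tag{10}$$
Now $-\langle sr\rangle=-R\langle s\rangle-\langle sq\rangle$ and $4|R|\sqrt{\Pi/T}\le4R^2/T+\Pi$. This proves (a).

By (6), the averages $\langle o\varphi\rangle$, $\langle o(st+q)\rangle$ and $\langle o\varphi(st+q)\rangle$ are all $O(\delta)$. Also $G=\langle\varphi(st+q)\rangle$, because $\langle\varphi\rangle=0$. So (9) gives the stated formula for $T'$. It also gives
$$R'-R=\tfrac18\big(t^*\langle s\rangle+\langle q\rangle\big)+O(\delta).$$
By (10), $|R'-R|\le\sqrt{\Pi T}+O(\delta)$, so $R'^2\le2R^2+2\Pi T+O(\delta)$. Dividing by $T'\ge T/2$ proves (b).

In (c) we have $\langle\varphi s\rangle=\frac12(1-\langle s\rangle^2)$. Moreover $|\langle s\rangle|\le\frac15+O(\delta/\tau)$ by (10), and $\langle|q|\rangle\le T/20$. Therefore
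$$G=t^*\langle\varphi s\rangle+\langle\varphi q\rangle+O(\delta)\ge\Big(\tfrac14\cdot\tfrac{24}{25}-\tfrac1{20}-O(\delta/\tau)\Big)T\ge T/6. \qquad ∎$$

*Proof of Theorem 1.3.* Play one leaf stage with $\sigma=0$ and $\tau=1$ from a fresh source of mass $1$. Choose the divisions independently and uniformly at random. This defines a distribution on instances that does not depend on the algorithm.

By Lemma 2.1(b), the decisions on a block are independent of its division. By (5), some $B=O(\delta^{-2}\log(k/\delta))$ makes all divisions fair with probability at least $1-\delta$.

Here $1\le D\le2$, $R=0$, $\ell=O(\delta)$ and $f(O)=D/2$. If all divisions are fair, Lemmas 2.1(d) and 3.2(a) bound the output by $D/4+O(\delta)$. Otherwise the output is $O(1)$. So on some instance the expected ratio is at most $\frac12+O(\delta)$. By Lemma 2.2 with $\Lambda=O(\delta)$, the same holds for fixed priority algorithms.

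The instance has $O(\delta^{-4}\log(k/\delta))$ items. Take $\delta$ to be a small multiple of $\epsilon$. For $k\le2^{cn}$ with $c$ small enough, this number is at most $n$ for all large $n$. ∎

## 4 A $\frac12-k^{-O(1)}$ Inapproximation for Width $k$

To get below $\frac12$ we use the spare items, whose labels can be chosen at the very end. By Lemma 2.1(d), each decision on a spare item acts as a bet on its label, and the size of the bet is the stake of the solution making it. The algorithm can hedge by letting some solutions accept and others reject.

Child stages destroy this hedge. If the bets in a stage are hedged, then passing to a guide's own child raises the guide's stake by a constant factor relative to the average stake. After $O(\log k)$ generations, the other solutions can no longer offset its bets.

### 4.1 A Forest of Stages

Fix a deterministic algorithm of width $k\ge2$. Let $m=O(\log k)$ be the least integer with $1.01^m>k$, and put $\tau=2^{-m}$. The parameters $\sigma>0$ and $\delta\le1/k$ are chosen in Section 4.3. We take $B$ large enough that (5) is below $1$, so the adversary can make every division fair.

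The adversary plays complete trees of stages, one tree after another, with each parent played before its children. Stages of depth less than $m$ are inner, and stages of depth $m$ are leaves. The roots have fresh sources of total mass $1$. By Lemma 3.1, every source has stake at least $\tau$.

By (4), every child of $\nu$ has size at least $2\eta D_\nu/H$. The sizes of all children of $\nu$ add up to at most $16\eta D_\nu$. Hence $1\le\sum_\nu D_\nu\le3$.

Let $X_1,\dots,X_k$ be the solutions that are live when the forest ends, repeated if there are fewer than $k$. A root-to-leaf path *tracks* $X_j$ if each of its steps goes to the child given by the own pattern of a guide that $X_j$ extends.

**Lemma 4.1.** *The adversary can ensure that every $X_j$ is tracked by a path whose stages all have size at least $\omega$, using $O(1/\omega)$ stages in total. Here $\omega=(2\eta)^m/k^2$ for algorithms without pruning, and $\omega=(2\eta/k)^m$ for algorithms with pruning.*

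*Proof.* With pruning, use one tree with $H=k$, and make all live solutions guides in every inner stage.

Without pruning, there are at most $k-1$ splits in the whole computation. Number the live solutions so that after a split, one of the two keeps the old number and the other gets the next unused number. Play $k$ rounds, each consisting of $k$ trees with $H=1$ and root mass $1/k^2$. In the $i$th tree of a round, the guide is always the solution numbered $i$, or any live solution if that number is not yet in use.

Some round contains no split. Throughout that round, the solution that $X_j$ extends has a fixed number $i$. The $i$th tree of the round then contains a path that tracks $X_j$.

The bounds on the sizes follow from the bound $2\eta D_\nu/H$ above. Each tree has at most $2(2H)^m$ stages. ∎

Let $P(X)=\sum_\nu D_\nu\Pi_\nu(X)$ be the total penalty of $X$.

**Lemma 4.2.** *For every $X_j$,*
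$$\sum_{u\text{ regular}}d_u(o_ue_u-s_ur_u)-\sum_{u\text{ spare}}d_us_ur_u\le-\tfrac12P(X_j)+O(\delta/\tau).$$

*Proof.* Let $Q=\sum_\nu D_\nu R_\nu^2/T_\nu$. The roots have $R=0$, so Lemma 3.2(b) gives
$$Q\le64\eta\,(Q+P)+O(\delta/\tau).$$
As $64\eta=\frac1{16}$, this means $Q\le P/15+O(\delta/\tau)$. By Lemma 3.2(a),
$$-\sum_\nu D_\nu\langle sr\rangle_\nu\le4Q-P+O(\delta/\tau)\le-\tfrac12P+O(\delta/\tau).$$
By fairness, the spare items contribute $\sigma$ times the left side, up to $O(\delta)$. The regular terms $d_uo_ue_u$ add up to $O(\delta)$. Since $P\ge0$, the lemma follows. ∎

### 4.2 Labeling the Spare Items

Put $\zeta=\omega\tau/k$. For a vector $\xi$ indexed by the spare items, let
$$\Phi_j(\xi)=-\tfrac12P(X_j)+\sum_{u\text{ spare}}d_u\xi_ue_u(X_j).$$

**Lemma 4.3.** *There are labels $o$ for the spare items such that $|\sum_{u\text{ spare}}d_uo_u|=O(\delta)$ and, for every $j$,*
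$$\Phi_j(o)\le-\sigma\zeta/800+O(\delta).$$

*Proof.* Let $\Xi$ be the set of vectors $\xi$ with entries in $[-1,1]$ and $\sum_u d_u\xi_u=0$. We first show that for every probability vector $w$ on $\{1,\dots,k\}$ there is $\xi\in\Xi$ with
$$\sum_jw_j\Phi_j(\xi)\le-\sigma\zeta/800+O(\delta). \tag{11}$$
Renumber the solutions so that $w_1\ge1/k$, and consider the path of Lemma 4.1 that tracks $X_1$.

Suppose some stage on this path has $\Pi(X_1)>T(X_1)/400$. Then $w_1P(X_1)\ge\zeta/400$, and $\xi=0$ satisfies (11).

Otherwise, Lemma 3.2(c) gives $G(X_1)\ge T(X_1)/6$ at every inner stage of the path, where $G$ refers to the pattern that the path follows. Write
$$\bar T=\sum_jw_jT(X_j),\qquad\bar G=\sum_jw_jG(X_j).$$
We claim that $\bar G>\bar T/12$ at some inner stage of the path. If not, then by Lemma 3.2(b) each step multiplies $T(X_1)/\bar T$ by at least
$$\frac{7+1/6}{7+1/12}\,\big(1-O(\delta/\tau)\big)=\frac{86}{85}\big(1-O(\delta/\tau)\big)\ge1.01.$$
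This quotient equals $1$ at the root, so it would exceed $k$ at the leaf. That is impossible, since $\bar T\ge T(X_1)/k$.

Fix a stage $\nu$ of the path with $\bar G>\bar T/12\ge\tau/12$. On its spare items set $\xi_u=-\frac12(s_u(X_1)-\bar s)$, where $\bar s$ is the mean of $s_u(X_1)$ over those items. Set $\xi=0$ elsewhere. Then $\xi\in\Xi$.

In each block, fairness shows that the averages of $s(X_1)$, $s(X_j)$ and their product over the spare items are within $2\delta$ of the averages over the regular items. Since $t$ and $r$ are constant on the block, we get
$$\sum_ud_u\xi_ue_u(X_j)=-\sigma D_\nu\big(\langle\varphi e(X_j)\rangle+O(\delta)\big)=-\tfrac12\sigma D_\nu G(X_j)+O(\delta).$$
Averaging with the weights $w$ gives at most $-\sigma\omega\tau/24+O(\delta)$. This proves (11).

The functions $\Phi_j$ are affine, and $\Xi$ is convex and compact. By the minimax theorem, a single $\xi\in\Xi$ has $\Phi_j(\xi)\le-\sigma\zeta/800+O(\delta)$ for all $j$. By vertex rounding, we can keep the values $\Phi_j(\xi)$ and $\sum_ud_u\xi_u$ while making all but $k+1$ entries equal to $\pm1$. Round the remaining entries arbitrarily. Each item has weight $O(\delta^2)$, so each of these values changes by $O(k\delta^2)=O(\delta)$. ∎

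### 4.3 The Final Stage

*Proof of Theorems 1.1 and 1.2.* The adversary plays the forest and labels the spare items by Lemma 4.3. It then collects their outputs, leaving mass $O(\delta)$ uncollected in order to balance the labels. The collected reservoir has mass at most $3\sigma/2$. Merging it with a fresh reservoir of mass $1$ gives a source with $T\ge1$ and $|R|\le3\sigma$ for all $S$.

From this source the adversary plays one more leaf stage, with fair divisions and with $\sigma$ replaced by $0$. It then presents $z$.

Let $X$ be the output of the algorithm. It extends some $X_j$. We bound the sum in Lemma 2.1(d) in two parts.

- By Lemmas 4.2 and 4.3, the forest contributes at most $-\sigma\zeta/800+O(\delta/\tau)$.
- By Lemma 3.2(a), the final stage contributes at most $O(\sigma^2+\delta/\tau)$.

Only the pools and $O(\delta)$ of spare output are unused, so $\ell=O(\delta)$. The labels are balanced up to weight $O(\delta)$. Hence Lemma 2.1 gives
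$$4f(X)\le D-\sigma\zeta/800+O(\sigma^2+\delta/\tau),\qquad f(O)\ge D/2-O(\delta),$$
where $D=\Theta(1)$.

Choose $\sigma=\Theta(\zeta)$ with a sufficiently small constant, and then $\delta=\Theta(\zeta^2\tau)$ with a still smaller one. Take both to be reciprocals of integers. Then
$$f(X)\le\big(\tfrac12-\Omega(\zeta^2)\big)f(O).$$
This bound survives Lemma 2.2 with $\Lambda=O(\delta)$, so it also holds for fixed priority algorithms.

By (5), $B=O(\sigma^{-1}\delta^{-2}\log k)$ suffices. There are $O(1/\omega)$ stages of $O(B/\delta^2)$ items each. The number of items is therefore $\zeta^{-O(1)}$, and it is fixed before the game starts. Finally, $\zeta\ge k^{-O(1)}$ without pruning and $\zeta\ge k^{-O(\log k)}$ with pruning. ∎

## 5 Approaching $\frac12$ with Bounded Width

### 5.1 The Deficit of a Step

Our algorithms run $k$ *threads* with fixed weights $w_j$ that sum to $1$. Each thread builds one solution. When $u$ arrives, let $X_j$ and $Y_j$ be the items that thread $j$ has accepted and rejected, and put
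$$a_j=\rho(u|X_j),\qquad b_j=\bar\rho(u|Y_j),\qquad c_j=a_j+b_j,\qquad h_j=a_j-b_j.$$
Submodularity gives $c_j\ge0$. The algorithm chooses signs $s_j$, where $+1$ means that thread $j$ accepts $u$. The *gain* of a thread is $a_j$ if it accepts and $b_j$ if it rejects. The *deficit* of the step is
$$E(s)=\frac12\Big|\sum_jw_j(s_jc_j-h_j)\Big|-\sum_jw_js_jh_j .$$
We also use this formula for fractional $s\in[-1,1]^k$.

The next lemma is the analysis of [6], averaged over solutions as in [5].

**Lemma 5.1.** *The weighted average $V$ of the values of the final solutions satisfies $V\ge\frac12OPT-\frac14\sum_uE_u$, where $E_u$ is the deficit at item $u$.*

*Proof.* Fix an optimal set. For each thread, consider the hybrid that agrees with the thread on the items seen so far and with the optimal set on the rest. By submodularity, one step lowers the weighted average value of the hybrids by at most
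$$L=\max\Big\{\sum_{s_j=+1}w_jb_j,\ \sum_{s_j=-1}w_ja_j\Big\}.$$
The first term applies when $u$ is outside the optimal set, and the second when it is inside.

Expanding in terms of $c_j$ and $h_j$ shows that $2L$ equals the weighted gain plus $E(s)$. The gains of a thread with final solution $X$ add up to $2f(X)-f(\emptyset)-f(\mathcal N)\le2f(X)$. Summing over the steps gives $2(OPT-V)\le2V+\sum_uE_u$. ∎

Call a thread *committed* at a step if $|h_j|\ge c_j/2$, and *open* otherwise. A committed thread will accept exactly when $h_j\ge0$. By the triangle inequality, it then adds to the deficit at most
$$w_j\Big(\tfrac12\big|c_j-|h_j|\big|-|h_j|\Big)\le-w_jc_j/4. \tag{12}$$
An open thread has $a_j,b_j>c_j/4$. So every thread, committed or open, gains at least $c_j/4$.

### 5.2 A $\frac12-O(\log k/k)$ Approximation

Take $w_j=1/k$, and write $\Gamma=\sum_jc_j$. Steps with $\Gamma=0$ have non-positive deficit by (12), and we ignore them.

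**Lemma 5.2.** *Signs with $kE(s)\le150\sum_{j\text{ open}}c_j^2/\Gamma$ can be found in polynomial time.*

*Proof.* If no thread is open, (12) suffices. Otherwise, first consider the open threads alone. Let $\Gamma_o$ be the sum of their $c_j$, and put $K=\sum_{j\text{ open}}c_j^2/\Gamma_o$. Call an open thread *light* if $c_j\le2K$ and *heavy* otherwise. By Markov's inequality, the light threads have total $\Gamma_l\ge\Gamma_o/2$.

Give the heavy threads independent random signs with $\mathbb E s_j=h_j/c_j$, and let $I=\sum_{j\text{ heavy}}(s_jc_j-h_j)$. Then $\mathbb EI^2\le K\Gamma_o\le2K\Gamma_l$ and $\mathbb E\sum_{j\text{ heavy}}s_jh_j\ge0$. The method of conditional expectations therefore finds signs with
$$I^2/\Gamma_l-\sum_{j\text{ heavy}}s_jh_j\le2K.$$

Give each light thread the fractional sign $h_j/c_j-\lambda$, where $\lambda$ is chosen as follows.

- If $|I|\le\Gamma_l/2$, take $\lambda=I/\Gamma_l$. The absolute value in $E$ vanishes, and $\sum_{j\text{ light}}s_jh_j\ge-\lambda^2\Gamma_l/4$.
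- Otherwise take $\lambda=0$. Then $\sum_{j\text{ light}}s_jh_j\ge0$ and $|I|/2\le I^2/\Gamma_l$.

In both cases the signs lie in $[-1,1]$, and the open threads contribute at most $2K$ to $kE$.

As in [5], we pass to a vertex. Keeping $\sum s_jc_j$ and $\sum s_jh_j$ fixed, we may assume that at most two light signs are fractional. Rounding each to the nearest sign costs at most $c_j\le2K$. By (12),
$$kE\le6K-(\Gamma-\Gamma_o)/4 .$$
If $\Gamma>25\Gamma_o$, the right side is negative, since $K\le\Gamma_o$. Otherwise $6K\le150\sum_{j\text{ open}}c_j^2/\Gamma$. ∎

The bound of Lemma 5.2 is large when a few threads carry most of $\Gamma$. The next lemma shows that this cannot happen often, because such items could be assembled into a set of value greater than $OPT$.

**Lemma 5.3.** *For any set $J$ of threads and any decisions,*
$$\sum_u\Big[\max_{j\in J\text{ accepts }u}a_j(u)-\sum_{j\in J\text{ rejects }u}c_j(u)\Big]_+\le OPT,$$
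*where an empty maximum is $0$. The same holds with acceptance and rejection exchanged and with $b_j$ in place of $a_j$.*

*Proof.* Let $Z$ be the set of items whose bracket is positive. For $u\in Z$, let $j(u)$ attain the maximum.

Fix $j\in J$ with final solution $X$, and let $W=Z\setminus X$. For $u\in X$ put
$$\Delta_j(u)=a_j(u)-\rho(u|(X\cup Z)_{<u})\ge0.$$
Expanding $f(X)$ and $f(X\cup Z)$ in the order of arrival gives
$$\sum_{u\in X}\Delta_j(u)=f(X)-f(X\cup W)+\sum_{v\in W}\rho(v|(X\cup Z)_{<v}).$$
Each term of the last sum is at most $a_j(v)$.

Now insert the items of $W$ into $X$ from last to first. When $v$ is inserted, the current set agrees with $X$ before $v$, so the marginal of $v$ is at least $-b_j(v)$. Hence $f(X)-f(X\cup W)\le\sum_{v\in W}b_j(v)$. It follows that $\sum_{u\in X}\Delta_j(u)\le\sum_{v\in W}c_j(v)$.

By submodularity and $f(\emptyset)\ge 0$,
$$OPT\ge\sum_{u\in Z}\rho(u|Z_{<u})\ge\sum_{u\in Z}\big(a_{j(u)}(u)-\Delta_{j(u)}(u)\big)\ge\sum_{u\in Z}a_{j(u)}(u)-\sum_{j\in J}\ \sum_{\substack{v\in Z\\ j\text{ rejects }v}}c_j(v).$$
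This is the first claim. The second is the first applied to $\bar f$. ∎

*Proof of Theorem 1.4.* The algorithm uses the signs of Lemma 5.2 at every step.

For the analysis, put each thread into $J$ independently with probability $\theta$. Fix an item and an open thread $j$ with $c_j\ge16\theta\Gamma$. By Markov's inequality, with probability at least $\theta/2$ we have both $j\in J$ and $\sum_{i\in J\setminus\{j\}}c_i\le c_j/8$. These events are disjoint for different $j$. When the event for $j$ occurs, one of the two brackets in Lemma 5.3 is at least $c_j/4-c_j/8$. Taking expectations,
$$\sum_u\ \sum_{j\text{ open},\ c_j\ge16\theta\Gamma}\frac{\theta c_j}{16}\le2\,OPT.$$

Add these inequalities over the $O(\log k)$ powers of two $\theta\in[\frac1{64k},1]$. If $c_j\ge\Gamma/(2k)$, then one such $\theta$ lies in $(\frac{c_j}{32\Gamma},\frac{c_j}{16\Gamma}]$. So the open threads with $c_j\ge\Gamma/(2k)$ contribute $O(\log k)\,OPT$ to $\sum_u\sum_jc_j^2/\Gamma$.

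The other threads contribute at most $\sum_u\Gamma/(2k)$. This is at most $4\,OPT$, because every gain is at least $c_j/4$ and the gains of one thread total at most $2\,OPT$. Thus $\sum_uE_u\le O(\log k/k)\,OPT$, and Lemma 5.1 completes the proof. ∎

### 5.3 Logarithmic Width for Max-Di-Cut

For a directed cut function, $c_j$ is the total weight of the edges between $u$ and later vertices. It is the same for all threads, and we call it $c(u)$. This makes unequal thread weights useful.

*Proof of Theorem 1.5.* Use $m$ levels of $16$ threads each, and give the threads of level $i$ weight $2^{-i}$. The total weight is at least $8$, and we normalize it at the end. At each step the algorithm chooses signs of minimum deficit. We show that the minimum is at most $2^{-m}c(u)$.

If $c(u)=0$, this follows from (12). Otherwise scale so that $c(u)=1$. Give the committed threads their prescribed signs, and give each open thread the fractional sign $h_j\in(-\frac12,\frac12)$.

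We round the open threads level by level. Level $i$ receives a *carry* $I_{i-1}$, which is the change in $\sum_jw_js_j$ left uncompensated by the previous level. Initially $I_0=0$. We maintain $|I_i|\le2\cdot2^{-i}$ and $\mathbb EI_i=0$.

- If level $i$ has at least $8$ open threads, shift their signs equally so as to cancel $I_{i-1}$. Each sign moves by at most $\frac12$.
- Otherwise the level has at least $9$ committed threads, which by (12) lower the deficit by at least $\frac94\cdot2^{-i}$. This pays for leaving the carry uncancelled, which costs $|I_{i-1}|/2\le2\cdot2^{-i}$.

Next apply a randomized form of pipage rounding [1] within the level. While two signs are fractional, move them by opposite random amounts of mean zero until one of them reaches $\pm1$. If one fractional sign remains, round it without bias. The resulting change in $\sum_jw_js_j$ is the carry $I_i$.

Every open thread ends with $\mathbb Es_j=h_j$, so $\mathbb E\sum_{j\text{ open}}w_js_jh_j\ge0$. The expected deficit is therefore at most $\mathbb E|I_m|/2\le2^{-m}$, as claimed.

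After normalizing the weights, $E_u\le2^{-m}c(u)/8$. The sum $\sum_uc(u)$ is the total edge weight, which is at most $4\,OPT$. Lemma 5.1 now gives the ratio $\frac12-2^{-m-3}$. ∎

## 6 Discussion and Open Problems

A myopic de-randomization of double greedy that keeps the ratio $\frac12$ must have unbounded width, and without pruning it must have polynomial width. The obstacle is informational: the hard functions can be evaluated in polynomial time from (1) and (2). Our lower bounds concern one-pass myopic algorithms, and do not bound the number of queries needed by unrestricted algorithms.

Several questions remain open.

- **The exponents.** The constant $C$ in Theorem 1.1 is large, and we have not optimized it. We do not know whether width $o(1/\epsilon)$ suffices for ratio $\frac12-\epsilon$, or whether sublinear width suffices for ratio $\frac12$.
- **Pruning.** Theorem 1.2 is weaker than Theorem 1.1 because the adversary must follow all $k$ live solutions at every depth. We do not know whether pruning really allows subpolynomial width.
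- **Ordering.** Lemma 2.2 handles a priority function chosen in advance, with adversarial tie-breaking. It covers neither adaptive priorities nor a uniformly random order. In particular, it remains open whether Q-Type 3 queries together with a random order can beat $\frac12$.
- **Max-Di-Cut.** We have not proved a lower bound matching Theorem 1.5.
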